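# The Dimension-Free Complexity of Inexact Quadratic Majorization-Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic majorization-minimization reduces the minimization of a function of $M$ residual norms to a sequence of weighted least squares problems, each solved up to a relative error. We determine, up to logarithmic factors, how short this sequence can be made by choosing the weights and right-hand sides freely. In our setting the residual blocks may be arbitrarily large, the matrix is accessed only through the solver, the solver errors are worst-case within their tolerance, and the condition numbers of the weighting matrices obey a preassigned bound, which may be arbitrarily large. We show that minimizing a sum of $M$ Euclidean norms within a constant factor then takes about $M^{1/3}$ rounds. This holds even for randomized algorithms that solve polynomially many systems per round to inverse-polynomial accuracy. For the $\ell_p$-norm of the block norms the exponent is $|p-2|/(2p+|p-2|)$. A deterministic sequential algorithm attains these exponents.

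*Key words and phrases.* Majorization-minimization, half-quadratic optimization, reweighted least squares, oracle complexity, randomized and parallel algorithms.

## 1. Introduction

Regularized inversion and robust regression lead to objectives of the form

$$F(x):=\sum_{i=1}^M\theta(\|A_ix-a_i\|),\tag{1.1}$$

where the potential $\theta$ often grows linearly. Let $A$ and $a$ be obtained by stacking the $A_i$ and the $a_i$. At a point $x$, quadratic majorization-minimization (QMM) replaces $F(x+h)$ by a surrogate that equals, up to a constant,

$$\tfrac12\|Ah-v\|_Q^2,\qquad v=a-Ax,\quad Q=\operatorname{diag}(q_i(x)I).\tag{1.2}$$

Robini, Wang and Zhu [1] study the inexact version, which accepts any step $h$ such that

$$\|Ah-Ah^*\|_Q\leqslant\sqrt\gamma\,\|Ah^*\|_Q.\tag{1.3}$$

Here $h^*$ minimizes the surrogate and $\gamma\in(0,1)$ is the contraction number [1, Lemma 12.1]. Their convergence theorems hold for every $\gamma$, while speed is left to the design of the surrogate and of a continuation scheme. We ask what the best possible design can achieve.

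Carefully chosen weights minimize a sum of $M$ norms to fixed relative accuracy with about $M^{1/3}$ solves, whatever the size of the blocks [2, 3]. The same exponent recurs in quite different methods [4–8]. One might hope to lower it with random weights, sketching, Newton systems, or many surrogates tried at once. We show that, under the guarantee (1.3), none of these devices does so in a dimension-free way.

We prove three results about minimizing the $\ell_p$-norm of the block norms. Let $p\ne2$ and $\kappa:=|1/p-1/2|$, and consider a randomized algorithm that makes $R$ rounds of $B$ solves with arbitrary $v$ and positive definite $Q$ of bounded condition number. First, if the solver may add a small round-off term to (1.3), there are instances of polynomial size on which the approximation ratio is at least

$$c\,\frac{M^\kappa}{\big(R\log(2BR/\gamma)\big)^{1+\kappa}},\tag{1.4}$$

where $c>0$ is absolute. Second, (1.4) holds without the round-off term when the blocks are large enough. Third, a deterministic algorithm matches (1.4) up to logarithmic factors, down to constant ratio.

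The hard instance is a resistor ladder. Each stage has one element placed in a random block and one spread over all blocks. By Markov's inequality, an unexplored stage dissipates a fixed share of the incoming energy with probability at least $1/2$, *whatever the weights*. An inexact solver can therefore ignore all but logarithmically many new stages per round. Chains hidden in random directions are a standard source of lower bounds [9–11], and links are assigned to random summands in [12]. What is needed here is a chain that stays opaque to a global solve whose weights the algorithm controls.

Sections 2 and 3 fix the notation and the model, and Section 4 introduces the ladder. The two lower bounds are proved in Sections 5 and 6, and the upper bound in Section 7. Section 8 collects the results and compares them with earlier work. Section 9 returns to (1.1).

The scope of the lower bounds should be kept in mind. They rely on large blocks and worst-case solver errors. We claim nothing for exact solves, for scalar blocks, or for algorithms that read $A$ or multiply by it outside the solver.

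## 2. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|r\|_Q^2:=r^TQr$. A residual $r=(r_1,\dots,r_M)$ consists of $M$ blocks, and $|r|_p$ is the $\ell_p$-norm of $(\|r_1\|,\dots,\|r_M\|)$. Throughout,

$$p\in[1,\infty]\setminus\{2\}\quad\text{and}\quad\kappa:=|1/p-1/2|\in(0,1/2].$$

The $Q$-orthogonal projection onto a subspace $\mathcal L$ is $P^Q_{\mathcal L}$, or $P_{\mathcal L}$ when $Q$ is clear. If $\mathcal L'\subset\mathcal L$, then $P_{\mathcal L'}v$ is the point of $\mathcal L'$ nearest to $P_{\mathcal L}v$, and

$$\|P_{\mathcal L}v-P_{\mathcal L'}v\|_Q^2=\operatorname{dist}_Q(v,\mathcal L')^2-\operatorname{dist}_Q(v,\mathcal L)^2.\tag{2.1}$$

## 3. Algorithms based on inexact quadratic minimization

The residuals generated by QMM depend on $A$ only through its range, so we work with $u=Ax$.

**Definition 3.1.** An *instance* consists of a subspace $\mathcal L$ of the residual space and a data vector $a$. Its objective is $f(u):=|u-a|_p$, and $f^*:=\min_{\mathcal L}f$. The instance is *normalized* if

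$$0<|a|_p\leqslant20\sqrt M\,f^*.\tag{3.1}$$

Normalization rules out difficulty caused merely by a remote starting point.

**Definition 3.2.** A *query* is a pair $(Q,v)$, where $v$ is a vector and $Q$ is a symmetric positive definite matrix on the residual space. A *$(\gamma,\delta)$-solver* answers each query with some $u\in\mathcal L$ such that

$$\|u-P^Q_{\mathcal L}v\|_Q\leqslant\sqrt\gamma\,\|P^Q_{\mathcal L}v\|_Q+\delta\|v\|_Q.\tag{3.2}$$

The choice of $u$ may depend on the instance and on the history of the run.

When $\delta=0$, this is condition (1.3). A positive $\delta$ models a limit on the attainable accuracy.

**Definition 3.3.** An *$(R,B,\Lambda)$-algorithm* is given $a$ and proceeds in $R$ rounds. In each round it submits $B$ queries whose matrices have condition number at most $\Lambda$, and it receives the answers. It then outputs a vector $\hat u$. The queries and the output are arbitrary measurable functions of $a$, the earlier answers and a random seed. The algorithm *beats the ratio $\rho$* if $\hat u\in\mathcal L$ and $f(\hat u)<\rho f^*$.

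The matrices need not be block diagonal and need not define majorants. The bound $\Lambda$ will affect only the block dimension of the hard instances.

## 4. Random ladders

Fix $K\geqslant2$ and put $n:=K(M+1)$. We index $z\in\mathbb R^n$ as $(z_{t,i})$ with $1\leqslant t\leqslant K$ and $0\leqslant i\leqslant M$, and we call $t$ the *stage*. We say that $z$ has *profile* $(x_0,\dots,x_K)$ if for all $t$,

$$\begin{aligned}
&z_{t,0}=x_t,&&\textstyle\sum_{i=1}^Mz_{t,i}=\sqrt M\,(x_{t-1}-x_t)&&\text{when }p<2,\\
&z_{t,0}=x_{t-1}-x_t,&&z_{t,1}=\dots=z_{t,M}=x_t/\sqrt M&&\text{when }p>2.
\end{aligned}\tag{4.1}$$

Let $\mathcal Z$ be the space of vectors having a profile with $x_0=0$. Let $\mathcal Z_k\subset\mathcal Z$ consist of those that vanish after stage $k$ and have $x_t=0$ for $t\geqslant k$. Let $z^\circ$ be the shortest vector with profile $(1,0,\dots,0)$; it is supported on stage 1.

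Draw labels $\sigma_1,\dots,\sigma_K$ independently and uniformly from $\{1,\dots,M\}$. Assign the coordinate $(t,0)$ to block $\sigma_t$, and the coordinate $(t,i)$ with $i\geqslant1$ to block $i$. For each coordinate, draw independently a vector $g_{t,i}\in(\mathbb R^N)^M$ that has law $\mathcal N(0,I/N)$ in the assigned block and is zero elsewhere. Define

$$Jz:=\sum_{t,i}z_{t,i}\,g_{t,i},\qquad\mathcal L:=J\mathcal Z,\qquad\mathcal L_k:=J\mathcal Z_k,\qquad a:=-Jz^\circ.$$

We call $(\mathcal L,a)$ the *random ladder*. Its residuals $u-a$ are the images under $J$ of the vectors whose profile has $x_0=1$. The vector $a$ depends only on stage 1, and $\mathcal L_k$ only on the first $k$ stages.

Each entry of $J^TJ-I$ has second moment at most $2/N$. By Chebyshev's inequality with threshold $1/(2n)$,

$$\|J^TJ-I\|\leqslant1/2\tag{4.2}$$

with probability at least $1-8n^4/N$.

The first lemma shows that a good solution must reach the last stage.

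**Lemma 4.1.** *Suppose that (4.2) holds. Then $0<|a|_p\leqslant6\sqrt Mf^*$. Moreover, if $z\in\mathcal Z$ vanishes on stage $K$, then*

$$f(Jz)\geqslant\frac{M^\kappa}{4K^{1+\kappa}}\,f^*.$$

*Proof.* By (4.2), the norm of each block of $Jy$ is within a factor of 2 of the norm of the coordinates of $y$ assigned to that block.

If the profile of $y$ has $x_0=1$, its first stage has squared norm at least $x_1^2+(1-x_1)^2\geqslant1/2$. So every residual has Euclidean norm at least $1/3$. For $p<2$ this gives $f^*\geqslant1/3$, while $|a|_p\leqslant2M^\kappa$. For $p>2$ it gives $f^*\geqslant M^{-\kappa}/3$, while $|a|_p\leqslant2$. This proves the first assertion.

Now let $y:=z+z^\circ$, whose profile has $x_0=1$ and $x_K=0$. If $p<2$, then $\sum_t\sum_{i\geqslant1}y_{t,i}=\sqrt M$, so Hölder's inequality gives

$$f(Jz)\geqslant\tfrac12M^{1/p-1}\sum_{i=1}^M\Big(\sum_ty_{t,i}^2\Big)^{1/2}\geqslant\tfrac12M^\kappa K^{-1/2}.$$

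The shortest vector with profile $(1,\dots,1)$ gives $f^*\leqslant2K^{1/p}=2K^{1/2+\kappa}$.

If $p>2$, then $\sum_ty_{t,0}=1$, so $f(Jz)\geqslant\frac12K^{1/p-1}=\frac12K^{-1/2-\kappa}$. The profile $(1,\dots,1)$ gives $f^*\leqslant2M^{-\kappa}K^{1/2}$. In both cases the quotient is as stated. □

We next show that weighted least squares solutions decay along the ladder. Let $q_1,\dots,q_M>0$, and give each coordinate the weight of its block. For a given profile, the least weighted sum of squares on stage $t$, which we call its *energy*, is

$$\alpha_t(x_{t-1}-x_t)^2+\beta_tx_t^2,\qquad
(\alpha_t,\beta_t):=\begin{cases}\big(M/\sum_iq_i^{-1},\ q_{\sigma_t}\big)&\text{if }p<2,\\[2pt]\big(q_{\sigma_t},\ \sum_iq_i/M\big)&\text{if }p>2.\end{cases}\tag{4.3}$$

Stage $t$ is *lossy* if $\alpha_t\leqslant2\beta_t$.

**Lemma 4.2.** *Let $k,\ell\geqslant1$ with $k+\ell\leqslant K$. Let $H_0$ be the direct sum of a positive definite matrix on the first $k$ stages and the diagonal matrix of weights on the remaining stages. Let $b_0$ be supported on the first $k$ stages, and let $z^0$ minimize $\|z\|_{H_0}^2-2b_0^Tz$ over $\mathcal Z$. Let $h$ be the number of lossy stages among $k+1,\dots,k+\ell$.*

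(i) *There is $z^1\in\mathcal Z_{k+\ell}$ such that $\|z^1-z^0\|_{H_0}^2\leqslant3(2/3)^h\|z^0\|_{H_0}^2$.*

(ii) *If $(q_i)$ is independent of $(\sigma_t)_{t>k}$, then $\mathbb E\,(2/3)^h\leqslant(5/6)^\ell$.*

*Proof.* (i) If $h=0$, take $z^1=0$. Otherwise let $x$ be the profile of $z^0$, and for $t\geqslant k$ let $e_t$ be the total energy of the stages after $t$. By optimality, $e_t$ is the least such energy compatible with $x_t$. Hence $e_t=\lambda_tx_t^2$ for some $\lambda_t\geqslant0$ depending only on the weights and labels. For $t>k$, minimizing over $x_t$ gives

$$x_t=\frac{\alpha_t\,x_{t-1}}{\alpha_t+\beta_t+\lambda_t},\qquad e_{t-1}=\frac{\alpha_t(\beta_t+\lambda_t)}{\alpha_t+\beta_t+\lambda_t}\,x_{t-1}^2.$$

At a lossy stage it follows that

$$e_t\leqslant\frac{\alpha_t}{\alpha_t+\beta_t}\,e_{t-1}\leqslant\tfrac23e_{t-1}\quad\text{and}\quad\alpha_tx_{t-1}^2\leqslant3e_{t-1}.$$

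Let $t$ be the last lossy stage not exceeding $k+\ell$. Let $z^1\in\mathcal Z_t$ agree with $z^0$ before stage $t$ and have the cheapest coordinates on stage $t$. Since $z^0$ minimizes the quadratic over $\mathcal Z$, the increase in its value at $z^1$ equals $\|z^1-z^0\|_{H_0}^2$. Therefore

$$\|z^1-z^0\|_{H_0}^2=\alpha_tx_{t-1}^2-e_{t-1}\leqslant2e_{t-1}\leqslant2(2/3)^{h-1}e_k\leqslant3(2/3)^h\|z^0\|_{H_0}^2.$$

(ii) Condition on $(q_i)$. Apply Markov's inequality to $q_{\sigma_t}^{-1}$ if $p<2$, and to $q_{\sigma_t}$ if $p>2$. This shows that each stage $t>k$ is lossy with probability at least $1/2$, and these events are independent. □

## 5. The case of finite-precision solvers

Given $M$, $R$, $B$ and $\gamma\in(0,1)$, we set from now on

$$\ell:=\lceil6\ln(4800BR/\gamma)\rceil,\qquad K:=R\ell+2,\qquad\rho:=\frac{M^\kappa}{4K^{1+\kappa}}.\tag{5.1}$$

Thus $\rho$ is at least the quantity (1.4), for a suitable $c$.

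On unexplored random directions, an arbitrary matrix $Q$ acts almost like one scalar weight per block. This extends Lemma 4.2 to all queries.

**Lemma 5.1.** *Let $\delta\in(0,1]$ and $1\leqslant k\leqslant K-\ell$. Let $(Q,v)$ be a query with condition number at most $\Lambda$, determined by the first $k$ stages and an independent seed. With probability at least*

$$1-\frac1{100BR}-\frac{300\,n^4\Lambda^2}{\delta^2N},$$

*inequality (4.2) holds and*

$$\|P_{\mathcal L}v-P_{\mathcal L_{k+\ell}}v\|_Q\leqslant\tfrac12\sqrt\gamma\,\|P_{\mathcal L}v\|_Q+\delta\|v\|_Q.\tag{5.2}$$

*Proof.* Inequality (5.2) is trivial if $v=0$, so by scaling we may assume that $I\preceq Q\preceq\Lambda I$ and $\|v\|_Q=1$. Put $H:=J^TQJ$ and $b:=J^TQv$. Let $q_i:=\operatorname{tr}(Q_{ii})/N\geqslant1$, where $Q_{ii}$ is the $i$th diagonal block. Define $H_0$ and $b_0$ as in Lemma 4.2, agreeing with $H$ and $b$ on the first $k$ stages.

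Let $g$ be a ladder vector of a stage $t>k$, lying in block $i$, and let $g'$ be any other ladder vector. Given the labels, $g$ is independent of $(Q,v,g')$. Hence each of

$$g^TQg-q_i,\qquad g^TQg',\qquad g^TQv$$

has second moment at most $2\Lambda^2/N$. These are the nonzero entries of $H-H_0$ and $b-b_0$. They are all at most $\eta:=\delta/(8n)$ in absolute value, except with probability at most $256n^4\Lambda^2/(\delta^2N)$.

By Lemma 4.2(ii), we have $3(2/3)^h\leqslant\gamma/16$ except with probability at most $48(5/6)^\ell/\gamma\leqslant1/(100BR)$. We now assume these two events and (4.2).

Then $H,H_0\succeq I/2$ and $\|H-H_0\|\leqslant n\eta$, so the norms $\|\cdot\|_H$ and $\|\cdot\|_{H_0}$ differ by a factor of at most $\sqrt2$. Write $P_{\mathcal L}v=Jz$ with $z\in\mathcal Z$. We have $\|z\|_H\leqslant1$, and hence $\|z\|\leqslant\sqrt2$. The optimality conditions for $z$ and $z^0$ give

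$$\|z-z^0\|_{H_0}^2=(z-z^0)^T\big(b-b_0-(H-H_0)z\big),$$

so $\|z-z^0\|_{H_0}\leqslant4n\eta$. With $z^1$ as in Lemma 4.2(i),

$$\|z^1-z\|_H\leqslant\sqrt2\Big(\tfrac14\sqrt\gamma\,\big(\sqrt2\,\|z\|_H+4n\eta\big)+4n\eta\Big)\leqslant\tfrac12\sqrt\gamma\,\|z\|_H+\delta.$$

This proves (5.2), because $P_{\mathcal L_{k+\ell}}v$ is at least as close to $Jz$ as $Jz^1$ is. □

**Theorem 5.2.** *Let $\gamma\in(0,1)$, $\delta\in(0,1]$ and $N\geqslant3\cdot10^4BRn^4\Lambda^2/\delta^2$. For every $(R,B,\Lambda)$-algorithm on $M$ blocks of dimension $N$, there are a normalized instance and a $(\gamma,\delta)$-solver for which it beats the ratio $\rho$ with probability at most $1/10$.*

*Proof.* Draw the ladder independently of the seed, and let $k_j:=1+j\ell$. The *truncated answer* to a query $(Q,v)$ of round $j$ is $P^Q_{\mathcal L_{k_j}}v$. The solver returns the truncated answer if it satisfies (3.2), and the exact projection otherwise.

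Consider the fictitious run in which every answer is truncated. By induction, its queries in round $j$ are determined by the seed and the first $k_{j-1}$ stages. So Lemma 5.1 applies to each of them. With probability at least $0.98$, inequality (4.2) holds and all truncated answers satisfy (3.2). On this event the actual and fictitious runs coincide.

The output $\hat u$ of the fictitious run is independent of stage $K$, since $k_R=K-1$. Suppose that $\hat u=Jz$ with some $z_{K,i}\ne0$. Then $g_{K,i}$ lies in the span of $\hat u$ and the other ladder vectors. Given the labels, this span is independent of $g_{K,i}$, and its dimension is at most $n<N$. So this has probability zero.

By Lemma 4.1, with probability at least $0.98$ the instance is normalized and the algorithm does not beat $\rho$. Averaging over the ladder yields a fixed instance with the same property. □

## 6. The case of purely relative errors

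When $\delta=0$, an algorithm can refine its answers without limit. It could then look for a query whose projection lies almost entirely in the unexplored stages. To prevent this we add a decoy subspace, to which no query can be made sufficiently orthogonal within $R$ rounds.

The blocks now have dimension $2N$. We write vectors as $r=(r',r'')$ with $r',r''\in(\mathbb R^N)^M$, the $i$th block being $(r_i',r_i'')$. Let $G:=\operatorname{diag}(G_1,\dots,G_M)$, where the $N\times N$ matrices $G_i$ have independent $\mathcal N(0,1/N)$ entries. We recall that $\mathbb P(\|G_i\|>3)\leqslant e^{-N/2}$ [13, Theorem II.13].

**Lemma 6.1.** *Let $N$ be even and let $\mathcal W$ be a fixed set of at most $N/2$ vectors. Let $s=(s',s'')\ne0$ be a function of $(Gw)_{w\in\mathcal W}$. Then, for $0<\nu\leqslant1/2$,*

$$\mathbb P\big(\|G\|\leqslant3\ \text{ and }\ \|s'+G^Ts''\|<\nu\|s\|\big)\leqslant(19\sqrt M\,\nu)^{N/2}.$$

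*Proof.* Condition on $(Gw)_{w\in\mathcal W}$. If $\|s''\|\leqslant\|s\|/8$ and $\|G\|\leqslant3$, then $\|s'+G^Ts''\|\geqslant\|s\|/2$. We may therefore assume that $\|s_i''\|\geqslant\|s\|/(8\sqrt M)$ for some $i$.

Take a subspace of $\mathbb R^N$ of dimension $d:=N/2$ orthogonal to the vectors $w_i$, $w\in\mathcal W$. The projection of $G_i^Ts_i''$ onto it has conditional law $\mathcal N(0,\|s_i''\|^2I/N)$. The unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$. Hence this projection falls in a given ball of radius $\nu\|s\|$ with probability at most

$$\big(\sqrt{2e}\,\nu\|s\|/\|s_i''\|\big)^d\leqslant(19\sqrt M\,\nu)^d.\qquad\square$$

**Theorem 6.2.** *Let $\gamma\in(0,1)$, and let $N$ be even and sufficiently large in terms of $M,R,B,\Lambda$ and $\gamma$. For every $(R,B,\Lambda)$-algorithm on $M$ blocks of dimension $2N$, there are a normalized instance and a $(\gamma,0)$-solver for which it beats the ratio $\rho/4$ with probability at most $1/10$.*

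*Proof.* Draw the ladder, $G$ and the seed independently. Put $\Pi r:=r''-Gr'$, and define

$$\mathcal D:=\ker\Pi=\{(w,Gw)\},\qquad\widehat{\mathcal L}:=\Pi^{-1}\mathcal L,\qquad\widehat{\mathcal L}_k:=\Pi^{-1}\mathcal L_k,\qquad\hat a:=(0,a).$$

We may assume that all queries are nonzero and scaled so that $I\preceq Q\preceq\Lambda I$ and $\|v\|_Q=1$.

*Step 1: the instance.* Let $\hat f$ be the objective of $(\widehat{\mathcal L},\hat a)$. If $\|G\|\leqslant3$, then $\Pi$ has norm at most $\sqrt{10}$ on each block, so

$$\hat f(u)\geqslant f(\Pi u)/\sqrt{10}\quad\text{and}\quad f^*/\sqrt{10}\leqslant\hat f^*\leqslant f^*.\tag{6.1}$$

If (4.2) also holds, the instance is normalized by Lemma 4.1.

*Step 2: the solver.* For $j=1,\dots,R$, define recursively

$$\nu_j:=\frac1{76\sqrt M}\prod_{i<j}\Big(\frac{\tau_i}{12}\Big)^{4MB},\qquad\tau_j:=\frac{\sqrt\gamma\,\nu_j}{100\Lambda},$$

and let $\delta:=\sqrt\gamma\,\nu_R/(20\sqrt\Lambda)$. These numbers do not depend on $N$.

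For a query of round $j$, write its projection onto $\widehat{\mathcal L}_{k_j}$ as $(w,Gw+c)$, where $k_j=1+j\ell$ and $c\in\mathcal L_{k_j}$. If $\|G\|\leqslant3$, then $\|w\|,\|c\|\leqslant4$. Round $w$ and $c$ to nearest points $\bar w$ and $\bar c$ of $\tau_j$-nets of the balls of radius 4 in $(\mathbb R^N)^M$ and $\mathcal L_{k_j}$. We choose these nets to depend only on the two spaces and on $\tau_j$, and to have at most $(12/\tau_j)^{MN}$ points each.

The *truncated answer* is $(\bar w,G\bar w+\bar c)\in\widehat{\mathcal L}$. When $\|G\|\leqslant3$, rounding moves the projection by at most $5\sqrt\Lambda\,\tau_j$ in the $Q$-norm. As before, the solver returns the truncated answer whenever it is admissible, and the exact projection otherwise. We study the fictitious run in which every answer is truncated.

*Step 3: no query is nearly orthogonal to $\mathcal D$.* Condition on the ladder and the seed. There are at most $\prod_{i<j}(12/\tau_i)^{2MNB}$ possible lists of net points $(\bar w,\bar c)$ for the rounds before $j$.

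Fix one list and feed the algorithm the corresponding answers, whether or not they are the right ones. Its queries in round $j$ are then functions of $G\bar w$ for at most $BR\leqslant N/2$ fixed vectors $\bar w$. Lemma 6.1 thus applies to $s:=Qv$.

Summing over lists, queries and rounds, we find that outside an event of probability $BR\,2^{-N}+Me^{-N/2}$, we have $\|G\|\leqslant3$ and every query of round $j$ in the fictitious run satisfies $\|s'+G^Ts''\|\geqslant\nu_j\|s\|\geqslant\nu_j$. For such a query,

$$\|P_{\widehat{\mathcal L}}v\|_Q\geqslant\|P_{\mathcal D}v\|_Q=\max_{w\ne0}\frac{w^T(s'+G^Ts'')}{\|(w,Gw)\|_Q}\geqslant\frac{\nu_j}{\sqrt{10\Lambda}}.\tag{6.2}$$

*Step 4: the truncated answers are admissible.* Now condition instead on $G$, with $\|G\|\leqslant3$, and treat it as part of the seed. The queries of round $j$ are then determined by the seed and the first $k_{j-1}$ stages.

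Define $\widetilde Q$ by $\|y\|_{\widetilde Q}:=\min\{\|r\|_Q:\Pi r=y\}$. Then $I/10\preceq\widetilde Q\preceq\Lambda I$ and $\|\Pi v\|_{\widetilde Q}\leqslant1$. For every subspace $\mathcal L'$,

$$\operatorname{dist}_Q(v,\Pi^{-1}\mathcal L')=\operatorname{dist}_{\widetilde Q}(\Pi v,\mathcal L').$$

By (2.1), the $Q$-distance between $P_{\widehat{\mathcal L}}v$ and $P_{\widehat{\mathcal L}_{k_j}}v$ equals the $\widetilde Q$-distance between the projections of $\Pi v$ onto $\mathcal L$ and $\mathcal L_{k_j}$. By Pythagoras' theorem, $\|P^{\widetilde Q}_{\mathcal L}\Pi v\|_{\widetilde Q}\leqslant\|P_{\widehat{\mathcal L}}v\|_Q$.

Apply Lemma 5.1 to $(\widetilde Q,\Pi v)$, with $10\Lambda$ in place of $\Lambda$. With probability at least $0.99-o(1)$ as $N\to\infty$, inequality (4.2) holds and every truncated answer $u$ of every round $j$ satisfies

$$\|u-P_{\widehat{\mathcal L}}v\|_Q\leqslant\tfrac12\sqrt\gamma\,\|P_{\widehat{\mathcal L}}v\|_Q+\delta+5\sqrt\Lambda\,\tau_j.$$

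The last two terms add up to at most $\sqrt\gamma\,\nu_j/(10\sqrt\Lambda)$. When (6.2) holds, the right-hand side is therefore at most $\sqrt\gamma\,\|P_{\widehat{\mathcal L}}v\|_Q$.

*Step 5: conclusion.* For large $N$, with probability at least $0.9$, inequalities (4.2) and (6.1) hold and the actual run coincides with the fictitious one. In the latter, $\Pi\hat u$ is independent of stage $K$. As in the proof of Theorem 5.2, almost surely either $\Pi\hat u\notin\mathcal L$, or $\Pi\hat u=Jz$ with $z\in\mathcal Z$ vanishing on stage $K$. In the first case $\hat u\notin\widehat{\mathcal L}$. In the second, Lemma 4.1 and (6.1) give $\hat f(\hat u)\geqslant\rho\hat f^*/\sqrt{10}$. Averaging over the ladder and $G$ completes the proof. □

The decoy also makes approximate leverage scores uninformative. For $Q=\operatorname{diag}(q_iI)$, the leverage score of block $i$ is the trace of the $i$th diagonal block of the orthogonal projector onto $Q^{1/2}\widehat{\mathcal L}$. The subspace $\mathcal D$ is a direct sum over the blocks and contributes exactly $N$ to each score. Its complement in $\widehat{\mathcal L}$ contributes at most $n$. Thus, for large $N$, the constant $N$ approximates all these scores to any preassigned relative accuracy.

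## 7. A matching algorithm

We adapt the monotone reweighting scheme of Ene and Vladu [3]; see also [14] for finite $p$. The idea is theirs. We give the proof because we need block norms, inexact solves, and the whole range of ratios.

Let $\bar p\in(2,\infty]$ be defined by $1/\bar p=1/2-\kappa$, and put

$$\mathcal Y:=\begin{cases}\{y\in\mathcal L^\perp:a^Ty=1\}&\text{if }p<2,\\ \mathcal L-a&\text{if }p>2,\end{cases}\qquad m^*:=\min_{y\in\mathcal Y}|y|_{\bar p}.$$

Then $m^*=f^*$ if $p>2$, and $m^*=1/f^*$ if $p<2$ by duality. For $\omega\in(0,\infty)^M$, write $\Omega:=\sum_i\omega_i$ and $c_i:=\omega_i^{2\kappa}$. Let $y(\omega)$ minimize $\sum_ic_i\|y_i\|^2$ over $\mathcal Y$, and let $E(\omega)$ be the minimum. Hölder's inequality gives

$$E(\omega)\leqslant\Omega^{2\kappa}(m^*)^2.\tag{7.1}$$

The vector $y(\omega)$ is obtained from a single residual $r(\omega):=P^Q_{\mathcal L}a-a$. If $p>2$, take $Q=\operatorname{diag}(c_iI)$; then $y=r$. If $p<2$, take $Q=\operatorname{diag}(c_i^{-1}I)$; then $y=-Qr/\|r\|_Q^2$ and $E=\|r\|_Q^{-2}$. In this case Hölder's inequality also gives

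$$|r(\omega)|_p\leqslant\Omega^\kappa E(\omega)^{-1/2}.\tag{7.2}$$

Given $\lambda>0$ and an integer $T\geqslant1$, start from $\omega_i=1/M$ and repeat the following step at most $T$ times.

1. For $y=y(\omega)$, estimate each $\xi_i:=\|y_i\|/(\lambda\omega_i^{1/\bar p})$ with error at most 1. Let $\zeta_i$ be the smaller of this estimate and $2\sqrt M$.
2. Multiply $\omega_i$ by $\zeta_i^2$ whenever $\zeta_i\geqslant2$.
3. Halt if $\Omega>2$.

A step is *light* if it increases $\Omega$ by at most $2/T$. Put

$$\mu:=(1-16^{-\kappa})/4\quad\text{and}\quad\rho_T:=1+M^\kappa\log_2(2M)/T^{1+\kappa}.$$

**Lemma 7.1.** (i) *If the procedure halts, the final weights satisfy $E(\omega)\geqslant\frac12\mu\lambda^2\Omega^{2\kappa}$.*

(ii) *Otherwise, the average $\bar y\in\mathcal Y$ of the vectors $y$ over the light steps satisfies $|\bar y|_{\bar p}\leqslant6\lambda\rho_T$.*

*Proof.* (i) Let one step change $\omega$ into $\omega'$, and let $y=y(\omega)$. For every $y'\in\mathcal Y$ we have $\sum_ic_iy_i^Ty_i'=E(\omega)$ and

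$$c_i'\|y_i'\|^2\geqslant2c_iy_i^Ty_i'-c_i^2\|y_i\|^2/c_i'.$$

Moreover $c_i\|y_i\|^2=\lambda^2\omega_i\xi_i^2$, and $\xi_i\geqslant\zeta_i/2$ for each updated index. Hence

$$E(\omega')-E(\omega)\geqslant\sum_ic_i\|y_i\|^2(1-c_i/c_i')\geqslant\mu\lambda^2(\Omega'-\Omega).$$

At termination, $E\geqslant\mu\lambda^2(\Omega-1)\geqslant\frac12\mu\lambda^2\Omega^{2\kappa}$.

(ii) At least $T/2$ steps are light. Let $\bar\omega$ be the final weights, whose sum is at most 2. An index that is not updated in a given step has $\xi_i\leqslant3$, so $\|y_i\|\leqslant3\lambda\bar\omega_i^{1/\bar p}$.

An index updated in a light step has $3\zeta_i^2/(4M)\leqslant2/T$, so $\zeta_i<2\sqrt{M/T}$. The cap is then inactive and $\xi_i\leqslant3\zeta_i/2$. Therefore

$$\|y_i\|\leqslant\tfrac32\lambda\,\zeta_i^{2\kappa}(\omega_i\zeta_i^2)^{1/\bar p}\leqslant3\lambda(M/T)^\kappa\bar\omega_i^{1/\bar p}.$$

Each index is updated at most $\log_4(2M)$ times. Thus $\|\bar y_i\|\leqslant3\lambda\rho_T\bar\omega_i^{1/\bar p}$ for all $i$, and the result follows. □

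**Theorem 7.2.** *There is a constant $C_p$ with the following property. Let $\gamma\leqslant1/4$ and $0\leqslant\delta\leqslant(2M)^{-C_p}$. For every $T\geqslant1$, a deterministic algorithm beats the ratio $C_p\rho_T$ on every normalized instance, with every $(\gamma,\delta)$-solver. It makes at most $C_pT\log^2(2M)$ queries, with matrices $\operatorname{diag}(q_iI)$ of condition number at most $8M^2$.*

*Proof.* Assume first that the residuals $r(\omega)$ are exact.

Let $p>2$ and $\sqrt{2/\mu}\,f^*<\lambda\leqslant2\sqrt{2/\mu}\,f^*$. By (7.1) and Lemma 7.1(i), the procedure does not halt. Part (ii) then provides a residual of norm $O(\rho_Tf^*)$.

Let $p<2$ and $m^*/(12\rho_T)\leqslant\lambda<m^*/(6\rho_T)$. By part (ii), the procedure halts. Part (i) and (7.2) show that the residual for the final weights has norm at most $\sqrt{2/\mu}/\lambda=O(\rho_Tf^*)$.

By (3.1), a suitable $\lambda$ is among $O(\log2M)$ known powers of two. We try them all and keep the best result. Since $1/M\leqslant\omega_i\leqslant8M$ throughout, the condition numbers are as stated.

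To compute $r(\omega)$ approximately, start from $u=0$ and repeatedly add to $u$ the answer to $(Q,a-u)$. By (3.2), each repetition turns the error $e:=\|u-P_{\mathcal L}a\|_Q$ into at most $\frac34e+\delta\|a\|_Q$. Given any constant $C$, and for $C_p$ large enough, $O(\log2M)$ queries therefore yield a residual in $\mathcal L-a$ within $(2M)^{-C}f^*$ of $r(\omega)$.

For the suitable $\lambda$, the weights, $\|r(\omega)\|/f^*$ and $\lambda/m^*$ all lie between two fixed powers of $2M$. A large enough $C$ thus provides the estimates of the $\xi_i$ and changes the final objective by at most $f^*$. □

## 8. Summary of the complexity results

Fix $p\ne2$ and a target ratio $\rho_0\geqslant2C_p$. Let $R^*(M)$ be the least $R$ with the following property: for every block dimension, some $(R,B,\Lambda)$-algorithm beats $\rho_0$ with probability at least $1/2$, on all normalized instances and with all $(\gamma,0)$-solvers.

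**Corollary 8.1.** *Let $\gamma\leqslant1/4$ and $\Lambda\geqslant8M^2$. There are positive constants $c$ and $C$, depending only on $p$ and $\rho_0$, such that for all sufficiently large $M$,*

$$\frac{c\,M^{\kappa/(1+\kappa)}}{\log(2BM/\gamma)}\leqslant R^*(M)\leqslant C\,M^{\kappa/(1+\kappa)}\log^3(2M),\qquad\frac{\kappa}{1+\kappa}=\frac{|p-2|}{2p+|p-2|}.$$

*The exponent is $1/3$ for $p=1$ and $p=\infty$.*

*Proof.* If $R\leqslant M$ rounds suffice, Theorem 6.2 forces $\rho/4<\rho_0$, and (5.1) gives the lower bound. For the upper bound, take the least $T$ with $\rho_T\leqslant2$ in Theorem 7.2. □

In particular, the exponent is unchanged if the number of parallel solves and the inverse contraction number are as large as $\exp(M^{o(1)})$.

We now compare with earlier work. The exponent $1/3$ originates in the electrical-flow algorithm of Christiano et al. [4], whose tight example also contrasts one concentrated element with many spread ones. Chin et al. [2] carried it over to sums of norms. For scalar $\ell_p$ regression, the exponent $|p-2|/(2p+|p-2|)$ was obtained, with high accuracy, in [5]. Acceleration and Lewis weights lead to further bounds with these exponents [6–8], including bounds for maxima of block norms [8]. These are all upper bounds.

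The lower bounds closest to ours concern other resources. The ball-oracle bound of [6] is for a general convex function, and does not constrain an algorithm that chooses its own weights. The bound of [15] concerns self-concordant barriers. The recent bounds of [16–18] count matrix-vector products, whereas one query here solves an entire linear system. Corollary 8.1 bounds the number of solves itself, and it is tight for randomized and parallel algorithms alike.

Our argument does not determine the randomized complexity for scalar blocks or for exact solves. Nor does it give the dependence on $\varepsilon$ when the target ratio is $1+\varepsilon$.

## 9. Application to regularized inversion

We return to (1.1), regarded as a function of $u=Ax$. The lower bound depends on the potential only through its growth.

**Corollary 9.1.** *Let $p\in[1,2)$, and let $\theta:\mathbb R_+\to\mathbb R_+$ be continuous with $\theta(t)/t^p\to c_\theta\in(0,\infty)$ as $t\to\infty$. Under the assumptions of Theorem 6.2, for every $(R,B,\Lambda)$-algorithm there are an instance and a $(\gamma,0)$-solver such that, with probability at least $0.9$, either $\hat u\notin\mathcal L$ or*

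$$F(\hat u)\geqslant\tfrac19(\rho/4)^p\min_{\mathcal L}F.$$

*Proof.* There is a constant $C_\theta$ such that $c_\theta t^p/2-C_\theta\leqslant\theta(t)\leqslant2c_\theta t^p+C_\theta$ for all $t$. If $c_\theta(f^*)^p\geqslant4C_\theta M$, then $F\geqslant c_\theta f^p/4$ on $\mathcal L$, and $\min_{\mathcal L}F\leqslant9c_\theta(f^*)^p/4$.

By (3.1), this condition holds for every normalized instance once $a$ is rescaled to a sufficiently large fixed norm. It remains to apply Theorem 6.2 to the algorithm that rescales $a$, runs the given algorithm, and scales the output back. □

The case $p=1$ includes the Huber function and the minimal-surface potential $\sqrt{1+t^2}-1$ used for tomography in [1]. For these potentials, a constant-factor guarantee that is uniform in the block dimension and rests on (1.3) requires at least of the order of $M^{1/3}/\log(2BM/\gamma)$ outer iterations. This applies to any choice of surrogates within Definition 3.3, combined with any continuation scheme, line search, extrapolation or subspace acceleration.
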